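\documentclass[a4paper,11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\textup{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Iterative Local Voting\\
with $\cL^1$, $\cL^2$ or $\cL^\infty$ Costs and Dual-Norm Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population can choose a point in a continuous space by letting randomly drawn voters take turns adjusting a proposal within a shrinking ball. Garg, Kamble, Goel, Marn and Munagala call this procedure {\sc Iterative Local Voting}. Their main theorem is that, on a compact convex space, it converges with probability $1$ to the societal optimum if costs are $\cL^1$, $\cL^2$ or $\cL^\infty$ distances from ideal points, the ideal points are drawn independently from a bounded density, and the balls are taken in the dual norm. Voters may either optimize over the ball or follow a subgradient.

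We give a short proof of this theorem whose only non-elementary ingredient is Doob's convergence theorem. The observation behind it is that every response, without exception, attains equality in H\"older's inequality. The proof needs no density, and when the optimum is not unique it gives convergence to one of the optima.

Separately, we show that for every other dual pair of $\cL^p$ norms the theorem fails, already in the plane, for voters who optimize over the ball.
\end{abstract}

\section{Introduction}

A citizen who is asked about a public budget can hardly report a utility for every possible allocation. She can more easily say how she would amend a given allocation slightly. \citet{garg2019} built a voting procedure on such amendments, called {\sc Iterative Local Voting} ({\sc ILV}), and proved that for three natural cost models it maximizes social welfare. This paper gives a simpler proof of that result.

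Let $\X\subset\R^M$ be the set of feasible solutions, and let each voter $v$ have a convex cost $c_v:\R^M\to\R$, the negative of her utility. Fix a starting point $x_0\in\X$, a radius $r_0>0$ and a norm $\cL^q$. In round $t\ge1$, {\sc ILV} draws a voter $v_t$ and asks her for the point she likes best in the ball
\begin{equation}\label{eq:ball}
\{y\in\R^M:\ \|y-x_{t-1}\|_q\le r_t\},\qquad r_t=r_0/t .
\end{equation}
If she answers $y_t$, the next solution $x_t$ is the Euclidean projection of $y_t$ onto $\X$. Garg et al.\ consider two ways in which she may answer.
\begin{itemize}
\item \textbf{Model A:} $y_t$ minimizes $c_{v_t}$ over the ball~\eqref{eq:ball}.
\item \textbf{Model B:} $y_t=x_{t-1}-r_t\,g/\|g\|_q$, where $g$ is a subgradient of $c_{v_t}$ at $x_{t-1}$. (If $g=0$, we allow any point of the ball.)
\end{itemize}

The original analysis compares each answer with a subgradient step at the point \emph{shown} to the voter. Under Model A the two can differ. One must then locate the voters for whom they differ, bound the probability of drawing one, and show that the resulting bias is harmless. We look instead at the point that the voter \emph{returns}. There, for the three cost models in question, her movement satisfies an exact identity, and no voter needs special treatment.

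\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof of convergence.} For compact convex $\X$, i.i.d.\ ideal points in $\X$, costs given by $\cL^p$ distance, and $(p,q)=(2,2)$, $(1,\infty)$ or $(\infty,1)$, we prove that {\sc ILV} converges to a societal optimum under both models (Theorem~\ref{thm:main}). This contains Theorem~1 of~\cite{garg2019}. The proof consists of one identity, one expansion of a square and one supermartingale. It has no exceptional events, volume estimates or bias terms, it never differentiates the societal cost, and it quotes no convergence theorem for an optimization method.
\item \textbf{Why these three pairs.} The identity is checked for each pair in a few lines. No argument from duality alone could replace this check: for each other dual pair we give a two-dimensional instance on which the conclusion fails under Model A (Proposition~\ref{prop:other}). This answers a question left open in~\cite{garg2019}. It plays no part in the proof of Theorem~\ref{thm:main}.
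\end{itemize}

Section~\ref{sec:related} describes earlier work and what we take from it. Section~\ref{sec:conv} states the results and outlines the arguments, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Iterative local voting}
The algorithm, the two models and the theorem are due to \citet{garg2019}, and theirs is the only earlier proof of the full theorem that we know. It writes each movement as a subgradient of the societal cost plus noise plus bias. For each of the three pairs, it computes the response outside a bad region and bounds the probability of that region through the density of ideal points. It then applies two outside results: one that exchanges subgradients with expectations, and a convergence theorem for biased stochastic subgradient steps, adapted from \citet{jiang2010}, which assumes a unique minimizer. A partial Lean formalization reported by \citet{garg2026} leaves the stochastic subgradient convergence theorem as its unformalized part. The Model B half of our Lemma~\ref{lem:holder} is a form of the observation in~\cite{garg2019} that the gradient of an $\cL^p$ distance has dual norm one.

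\paragraph{Stochastic proximal methods}
In the language of convex analysis, the Model A half of Lemma~\ref{lem:holder} says that the voter performs a Euclidean proximal step~\cite{moreau1965} on her cost, with parameter exactly $r_t$. That proximal and subgradient steps can be analyzed together is known from \citet{bertsekas2011} and \citet{asi2019}, and our inequality~\eqref{eq:step} is of the kind they use. The passage from such an inequality to convergence is also standard. The supermartingale goes back to \citet{robbins1971}, and the use of a countable dense set of optima appears in~\cite{bertsekas2011} and in the work of \citet{bacak2014} on computing medians. We write this part out in full and claim no novelty for it. What we add is the observation that Model A voting fits this scheme exactly.

\paragraph{Minimization over balls}
Repeated minimization of a function over a ball has been studied as the ball-proximal point method, for Euclidean balls by \citet{gruntkowska2025a} and for general norms by \citet{gruntkowska2025b}. The latter work concerns a single fixed objective. It includes the simple fact, which we also use, that a step ends on the boundary of the ball unless the ball contains a global minimizer.

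\section{Convergence Analysis}\label{sec:conv}

We work under three conditions.
\begin{itemize}
\item[$\bC_1$] $\X\subset\R^M$ is compact, convex and non-empty.
\item[$\bC_2$] Every voter $v$ has a single ideal point $x_v$, which lies in $\X$.
\item[$\bC_3'$] The ideal point of $v_t$ has the same distribution in every round and is independent of the earlier rounds.
\end{itemize}
Condition $\bC_3$ of~\cite{garg2019} is $\bC_3'$ together with the requirement that this distribution have a bounded density. As in that paper, convergence refers to the infinite sequence $(x_t)$, with no stopping rule. Where a model permits several answers, the voter may choose among them in any measurable way. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{\textbf{Model A}} & \multicolumn{1}{c}{\textbf{Model B}}\\ \cline{2-3}
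$(p,q)=(2,2)$, $(1,\infty)$, $(\infty,1)$ & \multicolumn{2}{c|}{Yes (Theorem~\ref{thm:main})}\\ \cline{2-3}
Other pairs with $1/p+1/q=1$ & Not always (Proposition~\ref{prop:other}) & Yes (same proof)\\ \cline{2-3}
\end{tabular}
\caption{Convergence to a societal optimum, for $\cL^p$ normed utilities and $\cL^q$ neighborhoods.}
\label{tab:summary}
\end{table}

\subsection{Spatial Utilities}

\begin{definition}
Utilities are \textbf{$\cL^p$ normed} if $c_v(x)=\|x_v-x\|_p$ for every voter $v$. The \textbf{societal cost} is $F(x)=\E_v[c_v(x)]$, and a \textbf{societal optimum} is a minimizer of $F$ over $\X$.
\end{definition}

Since $F$ is Lipschitz and $\X$ is compact, the set $\X^*$ of societal optima is non-empty.

\begin{theorem}\label{thm:main}
Let $(p,q)$ be $(2,2)$, $(1,\infty)$ or $(\infty,1)$. Assume $\bC_1$, $\bC_2$ and $\bC_3'$, let utilities be $\cL^p$ normed, and let each answer follow \textbf{Model A} or \textbf{Model B}. With probability $1$, the iterates of {\sc ILV} with $\cL^q$ neighborhoods converge to a point of $\X^*$. In particular, if the societal optimum is unique, they converge to it.
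\end{theorem}

The full argument is in Appendices~\ref{app:main} and~\ref{app:lemma}. In outline, suppose that voter $v$ moves the solution from $x$ to $x+s$ in a ball of radius $r$. For every point $z$, H\"older's inequality gives $\ip{s}{x_v-z}\le r\,c_v(z)$. Equality holds at one end of the move: at $z=x+s$ under Model A, and at $z=x$ under Model B. Subtracting the equality from the inequality shows that the squared Euclidean distance to any $z$ drops by at least $2r(c_v(x)-c_v(z))-O(r^2)$. When $z$ is optimal, the leading term has nonnegative mean, and this yields a supermartingale.

The restriction on $(p,q)$ is used only for Model A. The same proof therefore covers Model B for every dual pair, which is Theorem~2 of~\cite{garg2019}.

The limit has to be described as \emph{a} point of $\X^*$, because even a bounded density does not make the optimum unique. If ideal points are uniform on $[-2,-1]\cup[1,2]$ and $\X=[-2,2]$, then $\X^*=[-1,1]$, and the limit can depend on the voters drawn.\footnote{Take Model B, $x_0=0$ and $r_0=1/2$. Until they leave $(-1,1)$, the iterates are the partial sums of $\sum_t\pm1/(2t)$ with fair independent signs. As $\sum_{t\ge2}(2t)^{-2}<0.45^2$, Kolmogorov's inequality shows that with positive probability they stay within $0.45$ of $1/2$ for all $t\ge1$. The same holds for $-1/2$.}

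\subsection{Other Dual Pairs}

Garg et al.\ ask whether their theorem holds under Model A for all dual pairs. It does not, even with their density assumption.

\begin{proposition}\label{prop:other}
Let $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$. There is an instance in $\R^2$, with $\cL^p$ normed utilities and satisfying $\bC_1$, $\bC_2$ and $\bC_3$, with the following property. For all $x_0\in\X$ and $r_0>0$, under \textbf{Model A}, the probability that {\sc ILV} with $\cL^q$ neighborhoods converges to a societal optimum is $0$.
\end{proposition}

The reason is a mismatch of exponents. The gradient of a voter's cost weights each dimension by the $(p-1)$th power of the gap to her ideal point, while her best move weights it by the $(p-1)^2$th power. Three groups of voters can then be placed so that their gradients cancel and their moves do not. Appendix~\ref{app:prop} gives the construction.

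\section{Conclusion}\label{sec:conclusion}

With $\cL^1$, $\cL^2$ or $\cL^\infty$ costs and dual-norm neighborhoods, a voter's best move attains equality in H\"older's inequality at the point where it ends. This fact and a standard supermartingale argument suffice to prove that {\sc ILV} converges to a societal optimum on a compact convex space. Since the common distribution of the ideal points is arbitrary, the proof also covers a finite electorate sampled with replacement.

\appendix
\section{Proofs}

We write $x^m$ for the $m$th coordinate of $x$, and $\cF_t$ for the $\sigma$-field generated by the first $t$ rounds.

\subsection{Known Results}

We use H\"older's inequality, the fact that Euclidean projection onto a closed convex set does not increase the Euclidean distance to any point of that set, and Doob's convergence theorem.

\begin{theorem}[Doob; see {\cite[Chapter 11]{williams1991}}]\label{thm:doob}
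A supermartingale $(S_t)$ with $\sup_t\E|S_t|<\infty$ converges to a finite limit with probability $1$. In particular, this holds for nonnegative supermartingales and for martingales with bounded second moments.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

All that we need to know about the voters' answers is the following identity, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:holder}
Let a voter with cost $c_v=\|x_v-\cdot\,\|_p$ be offered the $\cL^q$ ball of radius $r$ around $x$, where $1/p+1/q=1$, and let her answer be $y=x+s$. Then
\[
\ip{s}{x_v-a}=r\,c_v(a)
\]
holds with $a=y$ under Model A, provided that $p\in\{1,2,\infty\}$, and with $a=x$ under Model B.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One round.} Write $x=x_{t-1}$, $v=v_t$, $r=r_t$ and $s=y_t-x$. Every coordinate of $s$ is at most $r$ in absolute value, so $\|s\|_p\le Mr$ and $\|s\|_2^2\le Mr^2$. In Lemma~\ref{lem:holder}, $a-x$ is either $s$ or $0$, so
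\[
\ip{s}{x_v-x}\ \ge\ \ip{s}{x_v-a}\ =\ r\,c_v(a)\ \ge\ r\,c_v(x)-Mr^2 .
\]
For any $z\in\X$, H\"older's inequality gives $\ip{s}{x_v-z}\le r\,c_v(z)$. Since $x_t$ is the projection of $x+s$,
\begin{align}
\|x_t-z\|_2^2\le\|x+s-z\|_2^2
&=\|x-z\|_2^2+2\ip{s}{x_v-z}-2\ip{s}{x_v-x}+\|s\|_2^2\notag\\
&\le\|x-z\|_2^2-2r\big(c_v(x)-c_v(z)\big)+3Mr^2.\label{eq:step}
\end{align}

\emph{A supermartingale.} Fix $z\in\X^*$ and let $\Delta_t=F(x_t)-\min_{\X}F\ge0$. By $\bC_3'$, the conditional mean of $c_{v_t}(x_{t-1})-c_{v_t}(z)$ given $\cF_{t-1}$ is $\Delta_{t-1}$. Since $\sum_k r_k^2<\infty$, inequality~\eqref{eq:step} shows that
\[
S_t=\|x_t-z\|_2^2+2\sum_{k=1}^{t}r_k\Delta_{k-1}+3M\sum_{k>t}r_k^2
\]
is a nonnegative supermartingale. By Theorem~\ref{thm:doob} it converges with probability $1$. Its middle term is nondecreasing and at most $S_t$, and its last term tends to $0$. Hence, with probability $1$,
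\begin{equation}\label{eq:as}
\sum_{k\ge1}r_k\Delta_{k-1}<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\|x_t-z\|_2\ \text{ exists.}
\end{equation}

\emph{The limit.} Let $Z$ be a countable dense subset of $\X^*$. With probability $1$, \eqref{eq:as} holds for all $z\in Z$ at once; fix such a trajectory. Since $\sum_k r_k=\infty$, we have $\liminf_t\Delta_t=0$. As $\X$ is compact and $F$ is continuous, a subsequence of $(x_t)$ converges to some $x^*\in\X^*$. For each $z\in Z$ the limit in~\eqref{eq:as} must then equal $\|x^*-z\|_2$, so
\[
\limsup_{t\to\infty}\|x_t-x^*\|_2\le2\|x^*-z\|_2 .
\]
The right side can be made arbitrarily small by the choice of $z\in Z$, and so $x_t\to x^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:other}}\label{app:prop}

\begin{proof}
\emph{The response.} For $\alpha>0$ and $u\in\R^2\setminus\{0\}$, let $\phi_\alpha(u)$ be the vector with coordinates $\sign(u^m)|u^m|^\alpha$, divided by its $\cL^q$ norm. Each $\phi_\alpha$ is continuous, and $\nabla\|u\|_p=\phi_{p-1}(u)$. Put $\psi=\phi_{(p-1)^2}$. Suppose that a Model A voter answers $y=x+s$ at radius $r$, and that $w=x_v-y\ne0$. The Lagrange conditions for minimizing $\|x_v-x-s\|_p^p$ subject to $\|s\|_q^q\le r^q$ give $\|s\|_q=r$ and, for some $\lambda>0$,
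\[
\sign(w^m)|w^m|^{p-1}=\lambda\sign(s^m)|s^m|^{q-1}\qquad(m=1,2).
\]
Since $1/(q-1)=p-1$, this means that $s=r\,\psi(w)$.

\emph{Three points.} Let $u_0=(1,2)$, $u_1=(-1,0)$ and $u_2=(0,-1)$, and write $\phi_{p-1}(u_0)=(\gamma_1,\gamma_2)$. Let $(\pi_0,\pi_1,\pi_2)$ be the probability vector proportional to $(1,\gamma_1,\gamma_2)$. Every $\phi_\alpha$ fixes $u_1$ and $u_2$, so
\[
\sum_i\pi_i\,\phi_{p-1}(u_i)=0,\qquad
b:=\sum_i\pi_i\,\psi(u_i)=\pi_0\big(\psi(u_0)-\phi_{p-1}(u_0)\big)\ne0 .
\]
Here $b\ne0$ because the coordinate ratios $2^{(p-1)^2}$ and $2^{p-1}$ differ. The first equation says that $0$ minimizes the convex function $F_0(x)=\sum_i\pi_i\|u_i-x\|_p$. There is no other minimizer $z$. Otherwise $z/2$ would be one too, which forces $\|2u_i-z\|_p=\|u_i\|_p+\|u_i-z\|_p$ for each $i$. By strict convexity of the norm, $z$ would be parallel to both $u_1$ and $u_2$.

\emph{The instance.} Choose $\delta\in(0,1/3)$ such that, for each $i$, $\|w-u_i\|_2\le3\delta$ implies $\|\psi(w)-\psi(u_i)\|_2\le\|b\|_2/2$. Let $\X=[-3,3]^2$, and let $U$ be the open disc of radius $\delta$ around $0$. With probability $\pi_i$, draw the ideal point uniformly from the disc of radius $\varepsilon\in(0,\delta]$ around $u_i$. Then $\bC_1$, $\bC_2$ and $\bC_3$ hold, and $|F-F_0|\le2\varepsilon$. The minimum of $F_0$ on the compact set $\X\setminus U$ exceeds $F_0(0)$, so we may fix $\varepsilon$ small enough that $\X^*\subset U$.

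\emph{The drift.} The variables $\xi_t=\ip{b}{y_t-x_{t-1}}/r_t$ are uniformly bounded. By Theorem~\ref{thm:doob}, the series $\sum_t r_t(\xi_t-\E[\xi_t\mid\cF_{t-1}])$ converges with probability $1$. Suppose that $x_{t-1}\in U$ and $r_t\le\delta/2$. Then $\|y_t\|_2\le2\delta$, so $x_t=y_t$. Moreover, for a voter from the $i$th disc, $w=x_{v_t}-y_t$ lies within $3\delta$ of $u_i$ and is therefore nonzero. It follows that
\[
\E[\xi_t\mid\cF_{t-1}]\ \ge\ \sum_i\pi_i\ip{b}{\psi(u_i)}-\tfrac12\|b\|_2^2\ =\ \tfrac12\|b\|_2^2 .
\]
Since $\sum_t r_t=\infty$, almost every trajectory that eventually stays in $U$ has $\ip{b}{x_t}\to\infty$. This is impossible in the bounded set $\X$, so such trajectories have probability $0$. They include all trajectories that converge to a point of $\X^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:holder}}\label{app:lemma}

\begin{proof}
\textbf{Model A.} Let $w=x_v-y$. We must show that $\ip{s}{w}=r\|w\|_p$, and may assume $w\ne0$. The least cost on the ball is then positive. No interior point of the ball attains it, since a small step from that point toward $x_v$ would cost less. In particular, $\|s\|_q=r$.
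\begin{itemize}
\item $(p,q)=(2,2)$. The point $y$ lies on the segment from $x$ to $x_v$, so $s$ and $w$ have the same direction and $\ip{s}{w}=r\|w\|_2$.
\item $(p,q)=(1,\infty)$. The voter optimizes each coordinate separately, so each one either reaches its ideal value or moves toward it by $r$. In both cases $s^mw^m=r|w^m|$. Sum over $m$.
\item $(p,q)=(\infty,1)$. It suffices to show that $s^mw^m=|s^m|\,\|w\|_\infty$ and sum over $m$. If this fails for some $m$, then, after reflecting that axis if necessary, $s^m>0$ and $w^m<\|w\|_\infty$. Lowering $y^m$ slightly then decreases $\|s\|_1$ and does not increase $\|w\|_\infty$. This gives an interior point of least cost, a contradiction.
\end{itemize}

\noindent\textbf{Model B.} We may assume $x\ne x_v$. The subgradient inequality $0=c_v(x_v)\ge c_v(x)+\ip{g}{x_v-x}$ gives $\ip{-g}{x_v-x}\ge c_v(x)>0$. Also $\ip{g}{h}\le c_v(x+h)-c_v(x)\le\|h\|_p$ for all $h$, so $0<\|g\|_q\le1$. Thus $s=-rg/\|g\|_q$ satisfies $\ip{s}{x_v-x}\ge r\,c_v(x)$. The reverse inequality is H\"older's.
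\end{proof}

\end{document}
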